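\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Hodge decomposition on a random hypercube]{Hodge decomposition and the Shapley value on a randomly weighted hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stern and Tettenhorst recovered the Shapley value from a Hodge decomposition on the hypercube of coalitions, with all edges present and symmetrically weighted. We show that their theorem persists, up to an error that we determine, under random reweighting and deletion of edges. Fix an $n$-player game, and let the weights be independent and identically distributed in $[0,1]$, with mean $\mu$ and variance $\sigma^2$. The weighted component games have the unweighted ones as their exact means. If $n\mu\ge C_0\log n$, for a large absolute constant $C_0$, the root-mean-square error at each coalition is at most $3\sigma/(n\mu)$ times the range of the player's marginal contributions. We identify the leading error term and show that the bound is optimal up to a constant factor. Finally, we characterize the positive weights that give the Shapley value exactly, and we realize every weighted Shapley value by edge weights.
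\end{abstract}

\maketitle

\section{Introduction}

A group of players who produce something together must decide how to share it. For games with transferable utility, the best-known answer is the value of Shapley \cite{Shapley}. Stern and Tettenhorst \cite{ST} obtained this value from the combinatorial Hodge decomposition. They split a game $v$ into component games $v_i$ by solving least-squares problems on the hypercube of coalitions, and they proved that $v_i(N)$ is the Shapley value of player $i$. Their construction also gives components $v_{i,w}$ when the edges carry weights $w$ or are removed, which models reluctance or refusal to join a coalition. They identified $v_{i,w}(N)$ with the Shapley value for permutation-invariant weights, and they showed by example that the identity can fail otherwise.

In this paper, we show that for many players, symmetry of the weights may be replaced by independence. Let the weights be independent and identically distributed in $[0,1]$, with mean $\mu$ and variance $\sigma^2$, where weight zero means that the edge is removed. For a game fixed in advance, $v_{i,w}(S)$ has mean $v_i(S)$ at every coalition $S$. Our main result, Theorem~\ref{thm:main}, states that if the number $n$ of players satisfies $n\mu\ge C_0\log n$, for a large absolute constant $C_0$, then
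\[
\bigl(\EE\,|v_{i,w}(S)-v_i(S)|^2\bigr)^{1/2}\le \frac{3\sigma}{n\mu}\,M_i(v),
\]
where $M_i(v)$ is the range of the marginal contributions of player $i$. For every such distribution, the bound is attained within a factor of $6$. The setting of \cite[Theorem 3.4]{ST} is the case $\sigma=0$. At the other extreme, the error is $o(M_i(v))$ even when only a fraction $C_0(\log n)/n$ of the edges survive. We also find the leading error term, whose coefficients are the \emph{Shapley residuals} of Kumar et al.\ \cite{Kumar}.

We then turn to deterministic weights. By a much shorter argument, we determine all positive weights that give the Shapley value for every game. The same argument produces edge weights for the weighted Shapley values of \cite{KS}, which answers a question in \cite[Remark 4.6]{ST}.

The closest work after \cite{ST} is that of Lim, who axiomatized the component games \cite{Lim1} and represented them as expected path integrals of reversible Markov chains on general weighted graphs \cite{Lim2,Lim3}. Earlier, Lange and Grabisch \cite{LG} had related the Shapley value to Kirchhoff's laws, and we use their electrical point of view throughout. These results concern a given graph. To our knowledge, the distance to the Shapley value under random weights has not been estimated before.

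Our proof follows a scheme from stochastic homogenization on $\mathbb{Z}^d$, in which a variance inequality is combined with a formula for the influence of one edge (Gloria and Otto \cite{GO}; see also Rossignol \cite{Rossignol} on effective resistances). Here the dimension grows and the weights have no lower bound, so different estimates are needed. The sources of the other ideas we use are given where they appear.

\section{Preliminaries}

\subsection{Cooperative games and their components}

Let $N$ be a set of $n\ge2$ players. The hypercube has vertex set $V=2^N$ and oriented edges $E=\{(S,S\cup\{j\}):j\notin S\}$. We denote vertices by $S,T$ or by $x,y,z$, and we write $e\ni z$ when $z$ is an endpoint of $e$. The set of edges with exactly one endpoint in $U\subset V$ is $\partial U$. The spaces $\ell^2(V)$ and $\ell^2(E)$ carry the unweighted inner products, with norm $\|\cdot\|$, and $\delta_x$ is the indicator of $x$. Let $\dd u(x,y)=u(y)-u(x)$, let $\dd^*$ be the adjoint of $\dd$, and let $\dd_iu$ equal $\dd u$ on the edges $(S,S\cup\{i\})$ and zero elsewhere.

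A \emph{game} is a function $v\in\ell^2(V)$ with $v(\emptyset)=0$. The numbers $v(S\cup\{i\})-v(S)$, for $i\notin S$, are the marginal contributions of $i$, and $M_i(v)$ is the largest of them minus the smallest. The Shapley value $\phi_i(v)$ is the expected marginal contribution of $i$ when the players arrive in uniformly random order.

\begin{theorem}[Stern and Tettenhorst {\cite[Theorem 3.4]{ST}}]\label{thm:ST}
Let $v_i$ be the unique game with $\dd^*\dd v_i=\dd^*\dd_iv$. The games $v_i$ sum to $v$, vanish when $\dd_iv=0$, are equivariant under permutations of the players, and depend linearly on $v$. Moreover, $v_i(N)=\phi_i(v)$.
\end{theorem}

\subsection{Weighted edges and electrical currents}\label{sec:currents}

Identify $w\colon E\to[0,\infty)$ with the corresponding multiplication operator, and call $w$ \emph{connected} if the edges of positive weight connect $V$. Put
\[
L_w=\dd^*w\,\dd,\qquad \Phi_w=w\,\dd L_w^{+},
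\]
where $L_w^+$ is the pseudoinverse. Fix $v$ and $i$, and write $g=\dd_iv$. For connected $w$, let
\[
u_w=\Phi_w^*g,\qquad r_w=g-\dd u_w,\qquad v_{i,w}=u_w-u_w(\emptyset).
\]
Then $\dd^*(wr_w)=0$, so $v_{i,w}$ is the weighted component game of \cite{ST}. It is unchanged when $w$ is rescaled. For $w\equiv1$ we write $\bar u$ and $\bar r$, so that $\bar r=\dd_iv-\dd v_i$ is the Shapley residual.

Given distinct vertices $x,y$, we always use the notation
\[
\beta=\delta_y-\delta_x,\qquad h=L_w^+\beta,\qquad f=w\,\dd h,\qquad Z=u_w(y)-u_w(x)=\langle f,g\rangle .
\]
Thus $f=\Phi_w\beta$ is the \emph{unit current} from $x$ to $y$, and $\dd^*f=\beta$.

When $w$ is positive and an edge $e$ is under discussion, a superscript $(a)$ means that $w(e)$ has been replaced by $a\ge0$. The resulting weights are connected even for $a=0$. With $\beta_e=\dd^*\delta_e$, define
\[
c(e)=\langle\beta_e,(L^{(0)})^+\beta_e\rangle^{-1},\qquad \rho(e)=|r^{(0)}(e)| .
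\]
Neither quantity depends on $w(e)$. The first is the effective conductance between the endpoints of $e$ through the other edges, so it is nondecreasing in $w$ by Rayleigh's principle \cite[Chapter 2]{LP}. The next proposition collects standard facts about networks in the form we need.

\begin{proposition}\label{prop:basic}
Let $w$ be connected.
\begin{enumerate}[label=(\alph*)]
\item For $\min h\le t<\max h$, the set $U_t=\{h>t\}$ is connected, contains $y$ but not $x$, and satisfies $\sum_{e\in\partial U_t}|f(e)|=1$. In particular, $|f|\le1$.
\item If $\tilde w$ is also connected, then $\tilde Z-Z=\langle(\tilde w-w)\,\dd\tilde h,r_w\rangle$. If moreover $\tilde w\ge w$, with equality off $F\subset E$, then $|r_{\tilde w}-r_w|\le\sum_{e'\in F}|r_w(e')|$ on every edge.
\item If $w$ is positive and $e\in E$, then
\[
\dd h^{(a)}(e)=\frac{c(e)}{c(e)+a}\,\dd h^{(0)}(e),\qquad r^{(a)}(e)=\frac{c(e)}{c(e)+a}\,r^{(0)}(e).
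\]
\end{enumerate}
\end{proposition}

\begin{proof}
Each connected component $U$ of $U_t$ satisfies
\[
0<\sum_{e\in\partial U}|f(e)|=\langle\dd\one_U,f\rangle=\one_U(y)-\one_U(x),
\]
which proves (a). Next, $\tilde Z-Z=\langle\tilde f,g-\dd u_w\rangle$ and $\langle w\,\dd\tilde h,r_w\rangle=0$. This gives the identity in (b). The inequality follows by taking $x,y$ adjacent, since $|(\tilde w-w)\dd\tilde h|\le|\tilde f|\le1$. Finally, the defining equations give
\[
L^{(0)}(h^{(a)}-h^{(0)})=-a\,\dd h^{(a)}(e)\beta_e,\qquad L^{(0)}(u^{(a)}-u^{(0)})=a\,r^{(a)}(e)\beta_e .
\]
Applying $(L^{(0)})^+$ and pairing with $\beta_e$ proves (c).
\end{proof}

For arbitrary $w\ge0$, we define $v_{i,w}=\lim_{\varepsilon\downarrow0}v_{i,w+\varepsilon}$. The limit exists because each value is a rational function of $\varepsilon$, bounded by $\|g\|_1$. It satisfies
\begin{equation}\label{eq:normal}
\dd^*\bigl(w(\dd v_{i,w}-\dd_iv)\bigr)=0 .
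\end{equation}
Hence, on the coalitions that can be reached from $\emptyset$ along edges of positive weight, it is the component game that \cite{ST} assigns to restricted cooperation.

\section{Decomposition with random weights}

Throughout this section, the weights are independent and identically distributed in $[0,1]$, with mean $\mu>0$ and variance $\sigma^2$. We put $\kappa=n\mu$ and $\nu=\EE\,w(e)^2$. The game $v$ and the player $i$ are fixed. Adding a multiple of the game $S\mapsto\one_{i\in S}$ to $v$ adds the same game to every $v_{i,w}$ and changes no residual. After such a shift and a rescaling, the marginal contributions of $i$ lie in $[0,1]$. We assume this until the statement of Theorem~\ref{thm:main}.

\subsection{The mean decomposition and its residual}

\begin{proposition}\label{prop:mean}
We have $\EE\,v_{i,w}=v_i$.
\end{proposition}

\begin{proof}
By bounded convergence, we may assume that the weights are positive. The flow $\Phi_w\delta_x$ is an average of the flows $\Phi_w(\delta_x-\delta_y)$, so it is bounded. Its expectation, viewed as an antisymmetric function on adjacent pairs, is invariant under the automorphisms of the hypercube that fix $x$. It therefore takes a single value on all steps from distance $k+1$ to distance $k$ from $x$. This value is determined by summing $\dd^*\Phi_w\delta_x=\delta_x-2^{-n}$ over the ball of radius $k$. The same reasoning applies to $w\equiv1$, so $\EE\,\Phi_w=\Phi_1$ and $\EE\,u_w=\bar u$.
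\end{proof}

The next bound is independent of $n$, although the sum has $n$ terms.

\begin{proposition}\label{prop:residual}
For every vertex $z$, we have $\sum_{e\ni z}\bar r(e)^2\le5/4$.
\end{proposition}

\begin{proof}
Identify $V$ with $\{-1,1\}^N$, where $z_j=1$ means that $j$ is present. Let $m$ be the multilinear polynomial in $(z_j)_{j\ne i}$ that gives the marginal contribution of $i$. Then $\dd^*g=z_im$. Since $\dd^*\dd$ multiplies a monomial of degree $k$ by $2k$,
\[
\bar u(z)=\frac{z_i}{2}\int_0^1m(tz)\,dt .
\]
Thus, on the edges at $z$ in directions $i$ and $j\neq i$, the residual equals
\begin{equation}\label{eq:residual}
m(z)-\int_0^1m(tz)\,dt\qquad\text{and}\qquad -z_i\int_0^1t\,(\partial_jm)(tz)\,dt,
\end{equation}
respectively. The first lies in $[-1,1]$. Under the product measure on $V$ with mean $tz$, the variance of $m$ is at most $1/4$. Bessel's inequality for the standardized coordinates gives $(1-t^2)\sum_j(\partial_jm)(tz)^2\le1/4$. The terms with $j\ne i$ therefore have Euclidean norm at most $\frac12\int_0^1t(1-t^2)^{-1/2}\,dt=\frac12$.
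\end{proof}

\subsection{Expansion and the size of currents}

In this subsection and the next, we assume that $\kappa\ge C_0\log n$, where $C_0$ is a sufficiently large absolute constant. Since $\kappa\le n$, this forces $n$ to be large as well. The letter $C$ denotes absolute constants that do not depend on $C_0$.

Call $w$ \emph{expanding} if the total weight $w(\partial U)$ is at least $|U|/n$ for every $U\subset V$ that is connected in the hypercube and has $n^3\le|U|\le2^{n-1}$. Let $\mathcal A$ be the event that $w$ is expanding and remains so whenever a single weight is replaced by another value in $[0,1]$.

Expansion of the giant component of a percolated hypercube is studied in \cite{EKK,DEKK}. We need general weights and a very small failure probability, so we count sets by their boundary, in the spirit of the contour counts for $\mathbb Z^d$ in \cite{LM,BB}.

\begin{proposition}\label{prop:expand}
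We have $\PP(\mathcal A^c)\le\exp(-n^2)$.
\end{proposition}

\begin{proof}
Harper's inequality \cite{Harper} says that a nonempty subset $H$ of a $k$-cube has $|\partial H|\ge|H|\log_2(2^k/|H|)$. By complementation and concavity, a nonempty proper subset has $|\partial H|\ge k$. Using $\binom{2^k}{j}\le(3\cdot2^k/j)^j$, we also get
\begin{equation}\label{eq:gf}
\sum_{H\subset\{0,1\}^k}16^{-|\partial H|}\le2\sum_{0\le j\le2^{k-1}}\binom{2^k}{j}\Bigl(\frac{j}{2^k}\Bigr)^{4j}\le2\sum_{j\ge0}\Bigl(\frac38\Bigr)^j\le4 .
\end{equation}

We count the connected sets $U$ with $|U|\le2^{n-1}$ and $|\partial U|=b$. Note that $|U|\le b$. Let $k=\lceil\log_2n\rceil$, and choose $k$ directions that together contain at most $kb/n$ edges of $\partial U$. There are at most $2^n$ possible sets of directions, and each partitions $V$ into $k$-cubes. At most $b/n$ of these cubes are partly filled by $U$, and at most $|U|/2^k\le b/n$ are full. So $U$ meets $\ell\le2b/n$ of them.

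The cubes that meet $U$ form a connected subset of an $(n-k)$-cube. Walking around a spanning tree shows that there are at most $2^{n-1}n^{2\ell}$ such subsets. By \eqref{eq:gf}, there are then at most $4^\ell16^{kb/n}$ choices for the intersections of $U$ with these cubes. Summing over $\ell$ and using $2^k\le2n$, we find at most $4^n(2n)^{8b/n}$ sets $U$.

For each of them, Chernoff's inequality gives $\PP(w(\partial U)<\mu b/2)\le\exp(-\mu b/8)$. The probability that this happens for some $U$ with $|U|\ge n^3$ is at most
\[
4^n\sum_{b\ge n^3}\exp\Bigl(\frac bn\Bigl(8\log(2n)-\frac\kappa8\Bigr)\Bigr)\le4^n\sum_{b\ge n^3}\exp(-2b/n)\le\exp(-n^2).
\]
Otherwise, all such $U$ have $w(\partial U)-1\ge\mu|U|/2-1\ge|U|/n$.
\end{proof}

The following proof adapts the fractional-volume argument of Florescu, Kyng, Probst Gutenberg and Sachdeva \cite{FKPS}, which refines that of Kelner and Maymounkov \cite{KM}. In our setting, small sets need not expand.

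\begin{proposition}\label{prop:crude}
If $w\colon E\to(0,1]$ is expanding, then every unit current has $\|f\|_1\le n^5$, and the operator norm of $\Phi_w$ is at most $n^6$.
\end{proposition}

\begin{proof}
Let $\gamma(t)=w(\partial U_t)$, so that $\|f\|_1=\int\gamma(t)\,dt$. Let $t_0$ be a median of $h$, and consider $t_0\le t<\max h$, for which $|U_t|\le2^{n-1}$. Interpolate $h$ linearly along edges, and let $A(t)$ be the sum over $e$ of $w(e)$ times the fraction of $e$ on which $h>t$. Then $A$ is nonincreasing and $A(t)\le n|U_t|$. For all but finitely many $t$, the Cauchy--Schwarz inequality and Proposition~\ref{prop:basic}(a) give
\[
-A'(t)=\sum_{e\in\partial U_t}\frac{w(e)}{|\dd h(e)|}\ge\gamma(t)^2 .
\]
If $|U_t|\ge n^3$, then $\gamma\ge|U_t|/n\ge(1+A)/(2n^2)$, so $\gamma\le-2n^2A'/(1+A)$. These $t$ contribute at most $2n^2\log(1+|E|)\le2n^3$ to the integral. The remaining sets $U_t$ are nested, so their boundaries involve at most $n^4$ edges, each contributing at most $|f(e)|\le1$. Exchanging $x$ and $y$ treats $t<t_0$, and hence $\|f\|_1\le2n^4+4n^3\le n^5$.

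By averaging, each column of $\Phi_w$ has $\ell^1$ norm at most $n^5$. The row indexed by $e=(x,y)$ is $w(e)h$. Integrating $|U_t|\le n^3+n\gamma(t)$ over $t\ge t_0$, and likewise below $t_0$, gives
\[
\|h-t_0\|_1\le n^3\bigl(h(y)-h(x)\bigr)+n^6 .
\]
Since $h$ has mean zero, $\|h\|_1\le2\|h-t_0\|_1$. Thus $w(e)\|h\|_1\le2(n^3f(e)+n^6)\le n^7$. The Schur test bounds the operator norm by $(n^5n^7)^{1/2}$.
\end{proof}

These crude bounds will control the remainder in a series for the current. Define
\[
B=I-\kappa^{-1}L_w,\qquad K=\lceil20\log n\rceil,\qquad\theta=(40K/\kappa)^{1/2}\le\tfrac1{10}.
\]
For connected $w$ we have $\Phi_wL_w=w\,\dd$, so summing a geometric series gives
\begin{equation}\label{eq:series}
f=\frac1\kappa\sum_{k=0}^{K-1}w\,\dd B^k\beta+\Phi_wB^K\beta .
\end{equation}
Let $\mathcal G_x$ be the event that $\|B^k\delta_x\|\le\theta^k$ for all $0\le k\le K$.

\begin{proposition}\label{prop:spectral}
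For every $x$, we have $\PP(\mathcal G_x^c)\le2n^{-46}$.
\end{proposition}

\begin{proof}
Independent bounded symmetric random matrices $X_e$ satisfy
\[
\EE\tr\exp\sum_eX_e\le\tr\exp\sum_e\log\EE\exp X_e
\]
(Tropp \cite[Lemma 3.4]{Tropp}). Write $L_w=\sum_e2w(e)P_e$, where $P_e$ is the orthogonal projection onto the span of $\beta_e$, and take $X_e=2tw(e)P_e$ with $|t|\le\frac12$. Then $\log\EE\exp X_e=(\log\psi)P_e$, where
\[
\psi=\EE\exp(2tw(e))\le1+2t\mu+4t^2\mu .
\]
The matrix $\sum_eP_e=\frac12\dd^*\dd$ has eigenvalue $k$ with multiplicity $\binom nk$. Therefore
\[
2^{-n}\,\EE\tr\exp\bigl(t(L_w-\kappa I)\bigr)\le\exp(-t\kappa)\Bigl(\frac{1+\psi}2\Bigr)^n\le\exp(2t^2\kappa).
\]
Apply this at $\pm t$, with $t=(K/\kappa)^{1/2}$, and use the scalar inequality $\lambda^{2K}\le(2K/t)^{2K}\exp(t|\lambda|-2K)$. By vertex transitivity,
\[
\EE\|B^K\delta_x\|^2=2^{-n}\,\EE\tr B^{2K}\le2(4K/\kappa)^K .
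\]
Markov's inequality now gives $\|B^K\delta_x\|\le\theta^K$, except with probability $2\cdot10^{-K}\le2n^{-46}$. Finally, $\|B^k\delta_x\|\le\|B^K\delta_x\|^{k/K}$ by Jensen's inequality for the spectral measure of $B$ at $\delta_x$.
\end{proof}

\subsection{The influence of a single edge}\label{sec:edge}

In this subsection, we also assume that the weights are positive. Put
\[
s(e)=\rho(e)^2\bigl(1+n^2\one_{c(e)<1}\bigr),
\]
which does not depend on $w(e)$. We write $\EE_e$ and $\Var_e$ for the mean and variance over $w(e)$, with the other weights fixed.

\begin{proposition}\label{prop:influence}
For all $x\ne y$ and $e$, we have $\Var_eZ\le4\sigma^2s(e)$ and
\[
\Var_eZ\le4\sigma^2\nu^{-1}\,\EE_e\bigl[f(e)^2s(e)\bigr].
\]
\end{proposition}

\begin{proof}
Let $a\le a'$ be two independent copies of $w(e)$, listed in increasing order. Then $\Var_eZ$ is half the mean square of $Z^{(a')}-Z^{(a)}$. By Proposition~\ref{prop:basic}(b) and (c),
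\begin{equation}\label{eq:difference}
Z^{(a')}-Z^{(a)}=(a'-a)\,\dd h^{(a')}(e)\,r^{(a)}(e),
\end{equation}
and the absolute value of this is at most
\[
(a'-a)\,\frac{c(e)+1}{c(e)+a'}\,|\dd h^{(1)}(e)|\,\rho(e).
\]
The fraction is at most $2$ if $c(e)\ge1$, and at most $2/a'$ otherwise. Splitting according to whether $a'\ge\mu/2$, and using Chebyshev's inequality,
\[
\EE\Bigl(\frac{a'-a}{a'}\Bigr)^2\le\frac{8\sigma^2}{\mu^2}+\frac{4\sigma^2}{\mu^2}\le2n^2\sigma^2 .
\]
In both cases, then, $\Var_eZ\le4\sigma^2\,\dd h^{(1)}(e)^2s(e)$. The two claims follow because $|\dd h^{(1)}(e)|=|f^{(1)}(e)|\le1$ and $|f(e)|\ge w(e)|\dd h^{(1)}(e)|$.
\end{proof}

Rare events will be discarded as follows. Let $\Lambda\ge1$ be the largest of all the numbers $\rho(e)$ and all the $\ell^1$ norms of unit currents. On an edge $e=(x,y)$, we have $|r_w(e)|\le1+\|f\|_1$. Letting $w(e)\downarrow0$, we see that $\Lambda\le1+|E|\le3^n$ always, and that $\Lambda\le2n^5$ on $\mathcal A$. Both $s(e)$ and $\sum_ef(e)^2s(e)$ are at most $2n^2\Lambda^3$, and Proposition~\ref{prop:expand} gives
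\begin{equation}\label{eq:rare}
\EE\bigl[2n^2\Lambda^3\one_{\mathcal R}\bigr]\le n^{-20}\qquad\text{whenever }\PP(\mathcal R)\le n^{-40}.
\end{equation}

\begin{proposition}\label{prop:local}
Fix $x\ne y$ and $e$. With probability at least $1-n^{-40}$,
\begin{equation}\label{eq:local}
c(e)\ge\kappa/3\quad\text{and}\quad|\kappa\,\dd h^{(a)}(e)-\dd\beta(e)|\le6\theta\ \text{ for all }a\in[0,1].
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $w(e)\ge\mu/2$, that $\mathcal A$ holds, and that $\mathcal G_z$ holds at $x$, at $y$, and at both endpoints of $e$. By \eqref{eq:series} and Proposition~\ref{prop:crude},
\[
|\kappa\,\dd h(e)-\dd\beta(e)|\le\sum_{k\ge1}4\theta^k+4n^7\theta^K\le5\theta .
\]
In particular, $|\kappa\,\dd h(e)|\le5/2$. The same estimate with $\beta_e$ in place of $\beta$ reads $\kappa/(c(e)+w(e))\le5/2$, so $c(e)\ge\kappa/3$. By Proposition~\ref{prop:basic}(c), replacing $w(e)$ by $a$ changes $\kappa\,\dd h(e)$ by at most $5/(2c(e))\le\theta$. Hence \eqref{eq:local} holds.

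Now \eqref{eq:local} does not involve $w(e)$, and $\PP(w(e)\ge\mu/2)\ge\mu/2\ge1/n$. By independence, it fails with probability at most $n(\exp(-n^2)+8n^{-46})\le n^{-40}$.
\end{proof}

The main difficulty is that $f(e)$ and $s(e)$ are correlated, and that the size of $s(e)$ depends on the variance we are trying to bound. We therefore estimate the terms of \eqref{eq:series} using the finite, but so far unknown, quantities
\[
\mathcal V=\max_{x\ne y}\Var Z,\qquad W=7+4n\mathcal V .
\]
By Proposition~\ref{prop:mean}, $\EE\,r_w(e)=\bar r(e)$, and by definition $\Var r_w(e)\le\mathcal V$. Also, $\rho(e)\le2|r_w(e)|$ when $c(e)\ge1$. So \eqref{eq:rare} and Proposition~\ref{prop:local} give $\EE\rho(e)^2\le4\bar r(e)^2+4\mathcal V+1/n$. Setting $\tau(e)=\EE\rho(e)^2+1/n$, we conclude from Proposition~\ref{prop:residual} that
\begin{equation}\label{eq:tau}
\sum_{e\ni z}\tau(e)\le W\qquad\text{for every }z\in V.
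\end{equation}

\begin{proposition}\label{prop:paths}
For every $x$ and $0\le k<K$,
\[
\EE\sum_z\sum_{e\ni z}|B^k\delta_x(z)|\,w(e)^2s(e)\le2\nu W(k+1)^45^k .
\]
\end{proposition}

\begin{proof}
First, let $\Pi$ be a monomial in the weights that involves exactly the edges of a set $F$ and is divisible by $w(e)^2$. We claim that
\begin{equation}\label{eq:tilt}
\EE[\Pi\,s(e)]\le\nu\mu^{|F|-1}|F|^3\sum_{e'\in F}\tau(e').
\end{equation}
We have $\EE\Pi\le\nu\mu^{|F|-1}$. Under the probability measure with density $\Pi/\EE\Pi$, the weights remain independent, and those in $F$ become stochastically larger. We may therefore couple weights $\tilde w$ having this law with $w$, so that $\tilde w\ge w$ with equality off $F$. Then $\tilde c(e)\ge c(e)$.

Apply Proposition~\ref{prop:basic}(b) to $w^{(0)}\le\tilde w^{(0)}$, and then to $w^{(0)}\le w$, where the superscript refers to $e$. Since $|r_w(e')|\le\rho(e')$, we get
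\[
\tilde\rho(e)\le\rho(e)+\sum_{e'\in F\setminus\{e\}}|r^{(0)}(e')|\le\rho(e)+\sum_{e'\in F\setminus\{e\}}\bigl(\rho(e')+\rho(e)\bigr)\le|F|\sum_{e'\in F}\rho(e').
\]
Hence $\tilde s(e)\le|F|^3\sum_{e'\in F}\rho(e')^2(1+n^2\one_{c(e)<1})$. By \eqref{eq:rare} and Proposition~\ref{prop:local}, each summand has mean at most $\tau(e')$. This proves \eqref{eq:tilt}.

Next, the entries of $B$ satisfy $\kappa|B(z,z')|\le\kappa\one_{z=z'}+\sum_{e'\ni z,z'}w(e')$. So $\kappa^k|B^k\delta_x(z)|$ is bounded by a sum over sequences of $k$ steps from $x$ to $z$. A step is either idle, with factor $\kappa$, or selects an edge $e'$ at the current vertex and moves to either endpoint, with factor $w(e')$. Append a final step that selects $e\ni z$, with factor $w(e)^2$, and let $F$ be the set of selected edges.

Assign cost $\kappa$ to an idle step, $\mu$ to the first selection of an edge, and $1$ to a repeated selection. The cost of a sequence is the product of the costs of its steps. By \eqref{eq:tilt}, the expectation in the statement is at most
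\[
\kappa^{-k}\,\frac\nu\mu\,(k+1)^3\sum_{\text{sequences}}\text{cost}\cdot\sum_{e'\in F}\tau(e').
\]
Mark the step at which $e'$ is first selected, for which there are $k+1$ possible positions. Whatever the earlier steps were, the choices at an unmarked step have total cost at most $\kappa+2(n\mu+k)\le5\kappa$. The choices at the marked step, with the factor $\tau(e')$ included, contribute at most $2\mu W$ by \eqref{eq:tau}. Summing from the last step to the first bounds the sum over sequences by $(k+1)(5\kappa)^k\,2\mu W$, as required.
\end{proof}

\subsection{Random component games and the Shapley value}

We can now prove the main result. For a random variable $X$, write $\|X\|_{L^2}=(\EE X^2)^{1/2}$.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C_1$ with the following property. Let $n\ge2$, and let the weights be independent and identically distributed in $[0,1]$, with mean $\mu>0$ and variance $\sigma^2$. Fix a game $v$, a player $i$, and a nonempty coalition $S$. With $\bar r=\dd_iv-\dd v_i$, put
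\[
\eta=\frac{\sigma M_i(v)}{n\mu},\qquad Y=\frac1{n\mu}\sum_{e\in E}\bigl(w(e)-\mu\bigr)\,\dd(\delta_S-\delta_\emptyset)(e)\,\bar r(e).
\]
\begin{enumerate}[label=(\alph*)]
\item For every outcome, the games $v_{j,w}$ sum to $v$, vanish when $\dd_jv=0$, and depend linearly on $v$. Moreover, $\EE\,v_{i,w}(S)=v_i(S)$.
\end{enumerate}
If $n\mu\ge C_0\log n$, then the following also hold.
\begin{enumerate}[label=(\alph*),start=2]
\item With probability at least $1-n^{-40}$, the coalition $S$ is joined to $\emptyset$ by edges of positive weight.
\item $\displaystyle\|v_{i,w}(S)-v_i(S)-Y\|_{L^2}\le C_1\Bigl(\frac{\log n}{n\mu}\Bigr)^{1/4}\eta$.
\item $\|v_{i,w}(S)-v_i(S)\|_{L^2}\le3\eta$. For the game that equals $1$ on every nonempty coalition, this norm is at least $\eta/2$.
\end{enumerate}
In particular, $v_{i,w}(N)$ always has mean $\phi_i(v)$, and its root-mean-square distance from $\phi_i(v)$ is at most $3\eta$ when $n\mu\ge C_0\log n$.
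\end{theorem}

\begin{proof}
For positive weights, the first three properties in (a) follow from $u_w=L_w^+\dd^*w\,\dd_iv$ and $\sum_j\dd_j=\dd$, as in \cite[Theorem 4.1]{ST}. They pass to the limit that defines $v_{i,w}$. The last assertion of (a) is Proposition~\ref{prop:mean}.

For (b), let $U$ be the component of a vertex $x$ in the graph of positive weights. The function $B^K\delta_x$ is supported in $U$ and sums to $1$. On $\mathcal G_x$, it follows that $|U|\ge\theta^{-2K}\ge n^3$. Since $w(\partial U)=0$, the event $\mathcal A$ then forces $|U|>2^{n-1}$. So $\emptyset$ and $S$ lie in the same component on $\mathcal A\cap\mathcal G_\emptyset\cap\mathcal G_S$. Propositions~\ref{prop:expand} and~\ref{prop:spectral}, which allow zero weights, bound the failure probability.

For (c) and (d), the case $M_i(v)=0$ is trivial, since $\dd_iv$ is then a gradient. Otherwise, we normalize the marginal contributions to lie in $[0,1]$, with $M_i(v)=1$. In proving (c), we may assume that the weights are positive. Indeed, replacing $w$ by $(w+\varepsilon)/(1+\varepsilon)$ does not decrease $\mu$, and bounded convergence applies as $\varepsilon\downarrow0$.

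We first bound $\mathcal V$. Fix any $x\ne y$, let $\Omega=\mathcal A\cap\mathcal G_x\cap\mathcal G_y$, and define a seminorm on random edge functions by
\[
[\varphi]^2=\nu^{-1}\,\EE\Bigl[\one_\Omega\sum_e\varphi(e)^2s(e)\Bigr].
\]
On $\Omega$, we have $(\dd B^k\delta_x)(e)^2\le2\theta^k\sum_{z\in e}|B^k\delta_x(z)|$. Proposition~\ref{prop:paths} therefore gives
\[
[w\,\dd B^k\delta_x]^2\le4W(k+1)^4(5\theta)^k\qquad(0\le k<K),
\]
and the same holds for $y$. Since $\nu\ge\mu^2\ge n^{-2}$, Proposition~\ref{prop:crude} and \eqref{eq:rare} give
\[
[\Phi_wB^K\beta]^2\le n^2(2n^6\theta^K)^2\cdot8n^{12}\le n^{-18},\qquad\nu^{-1}\EE\Bigl[\one_{\Omega^c}\sum_ef(e)^2s(e)\Bigr]\le n^{-18}.
\]
Both of these are smaller than $\theta/\kappa^2$. Now apply the triangle inequality to \eqref{eq:series}, recalling that $5\theta\le\frac12$, and use Proposition~\ref{prop:influence}. We obtain
\begin{equation}\label{eq:sums}
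\sum_{e}\EE\Var_eZ\le\frac{CW\sigma^2}{\kappa^2},\qquad\sum_{e:\,\dd\beta(e)=0}\EE\Var_eZ\le\frac{C\theta W\sigma^2}{\kappa^2}.
\end{equation}
The second bound gains the factor $\theta$ because the term $k=0$ vanishes on the edges in that sum.

The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that $\Var X\le\sum_e\EE\Var_eX$ for every square-integrable function $X$ of the independent weights. Hence $\mathcal V\le CW\sigma^2/\kappa^2$. Since $\sigma^2\le\mu$, this implies $W\le7+4CW/\kappa$. As $\kappa$ is large, we conclude that
\begin{equation}\label{eq:closed}
W\le14,\qquad n\mathcal V\le C/\kappa\le C\theta .
\end{equation}

Next, take $x=\emptyset$ and $y=S$, so that $Z=v_{i,w}(S)$, and apply the Efron--Stein inequality to $Z-Y$. The variable $Y$ does not depend on the edges with $\dd\beta(e)=0$. By \eqref{eq:sums} and \eqref{eq:closed}, these edges contribute at most $C\theta\sigma^2/\kappa^2$.

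Each remaining edge $e$ meets $x$ or $y$. By \eqref{eq:difference}, changing its weight from $a$ to $a'$ changes $Z-Y$ by $(a'-a)/\kappa$ times
\[
\kappa\,\dd h^{(a')}(e)\,r^{(a)}(e)-\dd\beta(e)\,\bar r(e).
\]
Suppose that \eqref{eq:local} holds. Since $|\dd\beta|\le2$ and $|r^{(a)}(e)-r_w(e)|\le\rho(e)/c(e)$, this expression is at most $7\theta\rho(e)+2|r_w(e)-\bar r(e)|$ in absolute value, for all $a,a'$. Consequently,
\[
\Var_e(Z-Y)\le\frac{\sigma^2}{\kappa^2}\Bigl(98\,\theta^2\rho(e)^2+8\bigl(r_w(e)-\bar r(e)\bigr)^2\Bigr).
\]
By \eqref{eq:tau} and \eqref{eq:closed}, the means of these bounds sum to at most
\[
C(\theta^2W+n\mathcal V)\,\sigma^2/\kappa^2\le C\theta\sigma^2/\kappa^2 .
\]
When \eqref{eq:local} fails, we use $\Var_e(Z-Y)\le8\sigma^2(s(e)+1)$ instead. By \eqref{eq:rare}, this adds at most $C\sigma^2n^{-19}$ in total. Thus $\Var(Z-Y)\le C\theta\sigma^2/\kappa^2$. Since $\EE(Z-Y)=v_i(S)$, this proves (c).

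Finally, independence and Proposition~\ref{prop:residual} give
\begin{equation}\label{eq:Y}
\|Y\|_{L^2}^2=\frac{\sigma^2}{\kappa^2}\sum_e\dd\beta(e)^2\,\bar r(e)^2\le5\eta^2 .
\end{equation}
For the game named in (d), the edge $e=(\emptyset,\{i\})$ has $\dd\beta(e)\ge1$, and \eqref{eq:residual} gives
\[
\bar r(e)=1-\int_0^1\Bigl(\frac{1+t}2\Bigr)^{n-1}dt\ge1-\frac2n .
\]
So $\|Y\|_{L^2}\ge\frac34\eta$ for this game. Since $C_1$ does not depend on $C_0$, we may take $C_0$ so large that the right-hand side of (c) is at most $\eta/4$. The triangle inequality then proves both parts of (d).
\end{proof}

\begin{remark}\label{rmk:percolation}
Suppose that each edge is kept with probability $p\ge C_0(\log n)/n$ and removed otherwise. Then
\[
\|v_{i,w}(N)-\phi_i(v)\|_{L^2}\le\frac3n\sqrt{\frac{1-p}p}\;M_i(v).
\]
This range of $p$ is within a logarithmic factor of the range in which the grand coalition can form at all. Reaching $N$ requires a self-avoiding path of $n$ surviving edges starting at $\emptyset$, and such a path exists with probability at most $(np)^n$.
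\end{remark}

\begin{remark}
The game cannot be chosen after the weights have been seen. In the setting of Remark~\ref{rmk:percolation}, give player $i$ marginal contribution $1$ on the removed edges and $0$ on the others. Then $v_{i,w}(N)=0$ whenever $N$ is reachable, while $\phi_i(v)$ has mean $1-p$.
\end{remark}

\begin{example}
Consider the glove game, in which a coalition is worth $1$ if it contains player $1$ and at least one of players $2$ and $3$, and is worth $0$ otherwise. Let the other $n-3$ players be null. By \eqref{eq:residual}, the residual of player $1$ vanishes outside directions $1,2,3$. In those directions, it equals $(-\frac5{12},\frac5{24},\frac5{24})$ at $\emptyset$ and $(\frac1{12},-\frac1{24},-\frac1{24})$ at $N$. The squares of these six numbers sum to $\frac{13}{48}$. If $n\mu/\log n\to\infty$, then Theorem~\ref{thm:main}(c) and \eqref{eq:Y} give
\[
\EE\Bigl(v_{1,w}(N)-\frac23\Bigr)^2=\Bigl(\frac{13}{48}+o(1)\Bigr)\frac{\sigma^2}{n^2\mu^2}.
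\]
\end{example}

\section{Decomposition with prescribed weights}

Deterministic weights need not give approximately the Shapley value, even when they are all comparable and $n$ is large.

\begin{example}
Give weight $\frac12$ to the edges on which player $1$ joins a coalition without player $2$, and weight $1$ to all others. Let $v(S)=1$ if $\{1,2\}\subset S$, and $v(S)=0$ otherwise. Equation \eqref{eq:normal} is solved by a function of $S\cap\{1,2\}$, so it reduces to the two-player case. There the routes through $\{1\}$ and $\{2\}$ have resistances $3$ and $2$. Hence $v_{1,w}(N)=\frac35$ for every $n$, whereas $\phi_1(v)=\frac12$.
\end{example}

We now describe the weights that give a prescribed value. For a probability distribution on the orderings of $N$, let $q(S,S\cup\{i\})$ be the probability that the predecessors of $i$ are exactly the members of $S$. The associated \emph{random order value} (Weber \cite{Weber}) is $\phi_i^q(v)=\langle q,\dd_iv\rangle$. Each ordering is a path from $\emptyset$ to $N$, so $\dd^*q=\delta_N-\delta_\emptyset$.

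\begin{theorem}\label{thm:exact}
Let $\phi^q$ be a random order value.
\begin{enumerate}[label=(\alph*)]
\item The weights $w=q$ give $v_{i,w}(N)=\phi^q_i(v)$ for all $v$ and $i$.
\item Suppose that $q$ and $w$ are positive on every edge. Then $v_{i,w}(N)=\phi_i^q(v)$ for all $v$ and $i$ if and only if $w=q/\dd H$ for some $H\colon V\to\mathbb R$ that is strictly increasing under inclusion.
\end{enumerate}
In particular, positive weights give the Shapley value for every game if and only if, for some such $H$,
\[
w\bigl(S,S\cup\{i\}\bigr)=\frac{|S|!\,(n-1-|S|)!}{n!\,\bigl(H(S\cup\{i\})-H(S)\bigr)} .
\]
\end{theorem}

\begin{proof}
For (a), pair \eqref{eq:normal} with the function $S\mapsto|S|$, whose gradient is identically $1$. This gives $\langle q,\dd_iv\rangle=\langle q,\dd v_{i,w}\rangle=v_{i,w}(N)$.

For (b), let $f$ be the unit current from $\emptyset$ to $N$, so that $v_{i,w}(N)=\langle f,\dd_iv\rangle$. The marginal contributions of any one player can be prescribed freely, so the required identity is equivalent to $f=q$. Now $f$ is the unique flow of the form $w\,\dd H$ with $\dd^*f=\delta_N-\delta_\emptyset$. Hence $f=q$ exactly when $q/w$ is a gradient, and this gradient is necessarily positive.
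\end{proof}

The symmetric weights of \cite[Corollary 4.2]{ST} are those for which $H(S)$ depends only on $|S|$. They form a family with $n$ parameters, while the full family has $2^n-1$.

\begin{example}
The weighted Shapley value with player weights $\lambda_j>0$ is the random order value in which the players arrive at independent times in $[0,1]$, with distribution functions $t^{\lambda_j}$ \cite{Owen,KS}. It is therefore produced by the edge weights
\[
w\bigl(S,S\cup\{i\}\bigr)=\int_0^1\lambda_it^{\lambda_i-1}\prod_{j\in S}t^{\lambda_j}\prod_{j\notin S\cup\{i\}}(1-t^{\lambda_j})\,dt .
\]
The values given by the weight systems of Kalai and Samet \cite{KS}, and by the precedence constraints of Faigle and Kern \cite{FK}, are also random order values. Theorem~\ref{thm:exact}(a) realizes them with edge weights, some of which may vanish.
\end{example}

\section{Conclusion}

We have shown that, for a fixed game, the Hodge decomposition is stable under independent, identically distributed edge weights in $[0,1]$. Its mean is the unweighted decomposition. When $n\mu\ge C_0\log n$, its root-mean-square error at a given coalition has worst-case order $\sigma/(n\mu)$, relative to the range of the marginal contributions. The leading term involves only the edges at $\emptyset$ and at that coalition. We have also found all positive weights for which the Shapley value is recovered exactly.

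We have not tried to optimize $C_0$, and the error bounds apply only when there are many players. We do not know whether a bound of the same order holds for randomly removed edges when $p$ lies between $(1+\varepsilon)/n$ and $C_0(\log n)/n$.

\end{document}
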